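\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,times,hyperref}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\E}{\mathbb E}
\newcommand{\p}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\mathrm d}
\newcommand{\sfp}{\mathsf p}
\newcommand{\sfq}{\mathsf q}
\newcommand{\sfx}{\mathsf X}
\newcommand{\sfr}{\mathsf R}
\newcommand{\cf}{\mathcal F}
\newcommand{\ch}{\mathcal H}
\newcommand{\ct}{\mathcal T}
\newcommand{\z}{\mathfrak z}
\newcommand{\tstar}{\tau^*}
\DeclareMathOperator{\JS}{JS}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\newtheorem{Th}{Theorem}[section]
\newtheorem{Lem}[Th]{Lemma}
\newtheorem{Prop}[Th]{Proposition}
\newtheorem{Alg}[Th]{Algorithm}
\newtheorem{Rem}[Th]{Remark}

\title{Minimax Delay in Density-ratio Change Point Detection\\ and the Price of a Short History}
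\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online change point detection when the log density ratio is $\beta$-H\"older and the densities themselves are arbitrary. We determine the minimax delay as a function of the Jensen--Shannon divergence, the false alarm probability and the time of the change. It is polynomially smaller than the density estimation rate guaranteed for existing noise-contrastive procedures. In dimension above $4\beta$, it exceeds the classical testing rate until a long history has been collected. A single adaptive algorithm attains the whole trade-off in polylogarithmic amortized time per observation. For an arbitrary bounded class of log ratios, we show that a history quadratic in the delay replaces knowledge of the pre-change distribution, and that the exponent two cannot be lowered.
\end{abstract}

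\section{Introduction}

A statistician receives independent observations $X_1, X_2, \dots$ one at a time. The first $\tstar$ of them have distribution $\sfp$, the rest have distribution $\sfq$, and none of $\sfp$, $\sfq$, $\tstar$ is known. The task, which goes back to \citet{page54} and \citet{lorden71}, is to design a stopping time $\widehat t$ that rarely precedes the change and has a small delay $\widehat t - \tstar$.

Density-ratio methods \citep{liu13} rest on an attractive premise: only $\log(\sfq/\sfp)$ has to be simple, whereas $\sfp$ may be rough, atomic or concentrated on a manifold. \citet{puchkin22} turned this premise into a non-asymptotic guarantee. Their noise-contrastive detector trains a discriminator between old and recent observations, and its delay is controlled by the regret of an online learner. Let $\Delta = \JS(\sfp, \sfq)$ be the Jensen--Shannon divergence. For a $\beta$-H\"older log ratio in dimension $k$, they report a delay of order $\Delta^{-1 - k/(2\beta)}$, up to logarithms, provided that at least as many observations precede the change. They relate this order to the minimax rate of density estimation. This raises two questions. Must a detector wait until it can estimate the ratio? And what does the freedom in $\sfp$ cost?

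We answer both. Put $D = \Delta^{-k/(2\beta)}$ and $L = \log\big((\tstar + n)/\delta\big)$, where $\delta$ is the false alarm probability. For $\delta \leq 1/n$ we prove that, up to constant factors, a delay $n$ is achievable if and only if
\begin{equation}
    \label{eq:main}
    \Delta \cdot \min\{n, \tstar\} \gtrsim \sfr\big(D, \max\{n, \tstar\}, L\big),
    \qquad \text{where} \quad
    \sfr(D, N, L) = L + \sqrt{DL} + D\sqrt{L/N}.
\end{equation}
The regret-based guarantee corresponds to $DL$ on the right-hand side, so detection is possible long before estimation. The last term of $\sfr$ is the price of an arbitrary $\sfp$. It matters only if $k > 4\beta$, and it disappears once the history reaches length $D$.

Let us place \eqref{eq:main} among earlier results. \citet{bhattacharyya26} obtain first-order optimal distribution-free detectors, asymptotically for each fixed pair $(\sfp, \sfq)$. That regime corresponds to the first term of $\sfr$. \citet{kalinke25} bound the delay through the maximum mean discrepancy, which can be much smaller than the Hellinger distance. The second term of $\sfr$ is the testing rate of \citet{ingster87}; see \citet{gerber23} and \citet{kim26} for its dependence on the error probability. These works assume smooth bounded \emph{densities}, and the third term is then absent. \citet{hagrass24} derive Hellinger rates for kernel two-sample tests with comparable sample sizes. Their source condition on the ratio is expressed through an operator that depends on the unknown distributions. Estimation of a H\"older ratio is studied by \citet{holzmann26}.

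The closest precedent for \eqref{eq:main} is discrete. The function $\sfr$ governs closeness testing in total variation on $D$ symbols \citep{chan14, bhattacharya15, diakonikolas21}. Direct binning does not reduce our problem to that one. Fixed bins do not exploit smoothness above one, $\sfp$ may concentrate near the zero set of the log ratio, and the total variation distance may be of order $\Delta$ rather than $\sqrt\Delta$.

\medskip
\noindent{\bfseries Contribution.}\quad
We construct a detector (Algorithm \ref{alg}) that attains \eqref{eq:main} with high probability (Theorem \ref{th:upper}). It adapts to $\beta$, $\Delta$, $\tstar$ and the intrinsic dimension of the data. We prove the matching lower bound (Theorem \ref{th:lower}). We then consider an arbitrary bounded class of log ratios. A black-box reduction turns procedures that know $\sfp$ and have delay $n$ into a distribution-free detector with the same delay, given a history of order $L/\Delta + n^2\Delta/L$ and a change larger by a constant factor (Theorem \ref{th:general}). With a history of length $n^{2-\varepsilon}$, the best delay can be almost $n^2$ (Proposition \ref{prop:sharp}).

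\medskip
\noindent{\bfseries Organization of the paper.}\quad
Section \ref{sec:alg} presents the statistic and the algorithm. Section \ref{sec:theory} states and discusses the main results. The proofs are in the appendices. The paper is theoretical, and we make no attempt to optimize constants.

\medskip
\noindent{\bfseries Notation.}\quad
The divergence $\JS(\sfp, \sfq)$ is the average of the Kullback--Leibler divergences of $\sfp$ and $\sfq$ from $(\sfp + \sfq)/2$. We write $\chi^2(\sfq, \sfp) = \int (r - 1)^2 \dd\sfp$, where $r = \dd\sfq/\dd\sfp$. If $r = e^f$ and $|f| \leq \Lambda$, then, with constants depending only on $\Lambda$,
\begin{equation}
    \label{eq:equiv}
    \JS(\sfp, \sfq) \asymp \chi^2(\sfq, \sfp) \asymp \int f \, \dd(\sfq - \sfp).
\end{equation}
Indeed, each quantity is the $\sfp$-integral of a function of $r$ that has a zero of order exactly two at $r = 1$ and is positive elsewhere. The H\"older ball $\ch^\beta(\Lambda)$ consists of the functions on $[0,1]^k$ whose partial derivatives of orders $0, \dots, \lceil\beta\rceil - 1$ are bounded by $\Lambda$, those of the top order being H\"older with exponent $\beta - \lceil\beta\rceil + 1$ and constant $\Lambda$. Unnumbered constants $c, C > 0$ may change from line to line. Detectors may be randomized.

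\section{Algorithm description}
\label{sec:alg}

We first introduce a statistic that compares two blocks of observations. We then describe the discriminators it uses and assemble the sequential procedure.

\subsection{A contrastive statistic}

Take two blocks of sizes $n_0 \leq N_0$, and put $m = n_0 + N_0$ and $\rho = n_0/m$. Let $U_1, \dots, U_m$ be the pooled observations, or summaries of them. Set $y_i = 1$ on the shorter block and $y_i = 0$ on the longer one. A \emph{smoother} is a symmetric $m \times m$ matrix $0 \preceq M \preceq I$ that is computed from $U_1, \dots, U_m$ without the labels and is equivariant under their permutations. For $\lambda > 0$, define
\begin{equation}
    \label{eq:stat}
    \ct = \sum_{i \neq i'} M_{ii'} (y_i - \rho)(y_{i'} - \rho),
    \qquad
    \z(M, \lambda) = 32 \rho \sqrt{\lambda \tr M} + 8\lambda.
\end{equation}
The sum $\sum_{i' \neq i} M_{ii'}(y_{i'} - \rho)$ is the output at $U_i$ of a linear discriminator that has not seen $y_i$. The statistic $\ct$ asks only whether this output is correlated with the labels. That happens well before the discriminator is accurate.

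It is convenient to analyze $\ct$ with independent labels. Suppose that the blocks are independent i.i.d.\ samples, from $P_1$ for the shorter and from $P_0$ for the longer. In the \emph{random-label model}, the pairs $(U_i, y_i)$, $1 \leq i \leq m$, are i.i.d., $y_i$ is Bernoulli with mean $\rho$, and $U_i \sim P_{y_i}$ given $y_i$.

\begin{Lem}
\label{lem:labels}
The probability of any event invariant under permutations of the pairs $(U_i, y_i)$ is at most $m + 1$ times its probability in the random-label model. In that model, given $U_1, \dots, U_m$, the labels are independent with means $\rho + \mu(U_i)$, where
\[
    \mu = \rho(1 - \rho) \, \frac{\dd(P_1 - P_0)}{\dd(\rho P_1 + (1 - \rho) P_0)}.
\]
If $P_1 \leq \kappa P_0$ with $\kappa \geq 1$, then $\rho + \mu \leq \kappa\rho$.
\end{Lem}

The next lemma rests on the sparse Hanson--Wright inequality of \citet{zhou19}. We prove the version we need in order to have an explicit threshold.

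\begin{Lem}
\label{lem:conc}
Fix a symmetric matrix $0 \preceq M \preceq I$ and $\kappa \geq 1$. Let $y_1, \dots, y_m$ be independent Bernoulli variables with means $\rho + \mu_i \leq \kappa\rho$, and put $V = \sum_{i \neq i'} M_{ii'} \mu_i \mu_{i'}$.
\begin{itemize}
    \item If all $\mu_i$ vanish, then $\p\big(\ct > \z(M, \lambda)\big) \leq e^{-\lambda}$.
    \item If $V \geq 5\kappa \, \z(M, \lambda)$, then $\p\big(\ct \leq \z(M, \lambda)\big) \leq 2e^{-\lambda}$.
\end{itemize}
\end{Lem}

\subsection{Multiscale discriminators}

Fix a degree $\ell \geq 0$, and let $v = \binom{k + \ell}{k}$ be the number of multi-indices $\iota$ with $|\iota| \leq \ell$. At level $j \geq 0$, partition $[0,1]^k$ into dyadic cubes of side $2^{-j}$. For such a cube $Q$ with lower corner $x_Q$, let
\[
    \phi_{Q, \iota}(x) = \mathbf 1(x \in Q) \, \big(2^j (x - x_Q)\big)^\iota \in [0, 1].
\]

\begin{Lem}
\label{lem:approx}
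Let $g \in \ch^\beta(\Lambda)$ with $\beta \leq \ell + 1$. There are functions $g_j = \sum_{Q, \iota} c_{Q, \iota} \phi_{Q, \iota}$, with $Q$ ranging over level $j$, such that $|c_{Q, \iota}| \leq C 2^{-j\beta}$ and $\|g - \sum_{j \leq J} g_j\|_\infty \leq C 2^{-J\beta}$ for all $J \geq 0$. Here $C$ depends only on $k$, $\ell$, $\beta$, $\Lambda$.
\end{Lem}

We build two smoothers from these features.

\smallskip
\noindent\emph{The ridge smoother of depth $J$} uses $U_i = X_i$. Let $\psi_J(x)$ be the vector with entries
\[
    \frac{\phi_{Q, \iota}(x)}{(J - j + 1)\sqrt{2v}},
    \qquad Q \text{ of level } j \leq J, \quad |\iota| \leq \ell,
\]
so that $\|\psi_J(x)\| \leq 1$. Let $\Psi$ have rows $\psi_J(U_i)^\top$, and put $M = \Psi(\Psi^\top\Psi + 2I)^{-1}\Psi^\top$. As in the regularized Hotelling statistics of \citet{harchaoui08} and \citet{hagrass24}, the inverse corrects for the geometry of $\sfp$. This smoother serves when both blocks are larger than the number of features.

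\smallskip
\noindent\emph{The histogram smoother of level $j$} replaces each observation $X$ by a random symbol $U = (Q, \iota, \zeta)$. Here $Q$ is the cube of level $j$ containing $X$, the multi-index $\iota$ is uniform, and $\zeta$ is Bernoulli with mean $\phi_{Q, \iota}(X)$. Symbols are drawn once, independently for each observation and level. If $K_u$ is the number of occurrences of $u$ in the pool, put $M_{ii'} = \mathbf 1(U_i = U_{i'})/K_{U_i}$. This is an orthogonal projection, and $\ct$ is then a variant of the statistic of \citet{chan14}. The bit $\zeta$ records polynomial moments and gives access to smoothness above one. This smoother serves in the remaining, sparse regime.

\subsection{The algorithm}

The detector applies \eqref{eq:stat} on a geometric grid of block sizes, a standard device in sequential analysis (see, e.g., \citealp{yu20}).

\begin{Alg}
\label{alg}
\hfill
\begin{itemize}
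    \item \textbf{Input:} a false alarm probability $\delta \in (0, 1/2]$ and a degree $\ell$.
    \item \textbf{For} $t = 1, 2, \dots$, receive $X_t$ and put $\lambda_t = \log(t^6/\delta)$. For every pair $(a, b)$ of powers of two such that $n_0 = \min\{a, b\}$ divides $t$ and $a + n_0 + b \leq t$:
    \begin{enumerate}
        \item Take the last $b$ observations as the recent block. Skip the $n_0$ observations before them, and take the preceding $a$ as the old block. If $a = b$, label the recent block by ones.
        \item For each integer $0 \leq j \leq \log^2 t$, compute $\ct$ with the histogram smoother of level $j$. If $a = b$, also compute $\ct$ with the ridge smoother of depth $j$.
        \item If one of these statistics exceeds its threshold $\z(M, \lambda_t)$, stop and return $\widehat t = t$.
    \end{enumerate}
\end{itemize}
\end{Alg}

For fixed $k$ and $\ell$, the first $t$ steps take $\mathcal O(t \log^9 t)$ arithmetic and dictionary operations. A histogram statistic and its trace are sums over symbols of functions of two counts. They are updated in $\mathcal O(1)$ operations when an observation enters or leaves a block.

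For the ridge smoother, two features interact only if their cubes are nested. Eliminate the $\mathcal O(mJ)$ nonzero features from the finest level to the coarsest. Each elimination involves only one chain of cubes, so the Cholesky factorization $\Psi^\top\Psi + 2I = \Gamma\Gamma^\top$ costs $\mathcal O(mJ^3)$. Each vector $\Gamma^{-1}\psi_J(U_i)$ is supported on the cubes containing $U_i$, and $M$ is the Gram matrix of these vectors. Hence $\ct$ and $\tr M$ are obtained within the same cost. This computation occurs once every $m/2$ steps, for $\mathcal O(\log^3 t)$ pairs of a size and a depth.

\section{Theoretical properties}
\label{sec:theory}

\subsection{H\"older log ratios}

We allow the observations to lie in an unknown set $\sfx \subseteq [0,1]^k$ of dimension $s \in (0, k]$, in the sense that
\begin{equation}
    \label{eq:dim}
    \text{$\sfx$ meets at most $C_\sfx 2^{js}$ cubes of level $j$, for every $j \geq 0$.}
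\end{equation}
This always holds with $s = k$ and $C_\sfx = 1$. Our main upper bound is the following.

\begin{Th}
\label{th:upper}
The stopping time of Algorithm \ref{alg} has two properties.
\begin{itemize}
    \item If the observations are i.i.d.\ with any distribution on $[0,1]^k$, then $\p(\widehat t < \infty) \leq \delta$.
    \item Let $\sfp$ be any distribution on a set $\sfx$ satisfying \eqref{eq:dim}. Let $\dd\sfq/\dd\sfp = e^f$ with $f \in \ch^\beta(\Lambda)$ and $0 < \beta \leq \ell + 1$. Put $\Delta = \JS(\sfp, \sfq) > 0$ and $D = \Delta^{-s/(2\beta)}$. If $n \in \mathbb N$ satisfies
    \begin{equation}
        \label{eq:upper}
        \Delta \min\{n, \tstar\} \geq C_0 \, \sfr\big(D, \max\{n, \tstar\}, L\big),
        \qquad L = \log\frac{\tstar + n}{\delta},
    \end{equation}
    then $\p(\tstar < \widehat t \leq \tstar + n) \geq 1 - 2\delta$. The constant $C_0$ depends only on $k$, $\ell$, $\beta$, $\Lambda$, $s$, $C_\sfx$.
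\end{itemize}
\end{Th}

The proof, in Appendix \ref{app:upper}, uses a dichotomy. If both blocks can be taken larger than $D$, the ridge smoother captures a constant fraction of the divergence, whatever $\sfp$ is. Otherwise, \eqref{eq:upper} forces $s > 4\beta$. In that range, the expansion of Lemma \ref{lem:approx} shows that the change is visible to the histogram smoother of at least one level.

The converse holds for general classes. We say that a class $\cf$ \emph{interpolates $D$ points at scale $\gamma$} if there are $D$ points of $\sfx$ on which the restrictions of functions from $\cf$ contain all of $[-\gamma, \gamma]^D$.

\begin{Th}
\label{th:lower}
There is an absolute constant $c > 0$ with the following property. Let $\cf$ interpolate $D \geq 2$ points at scale $\gamma \in (0, 1]$. Let $\delta \leq 0.01$ and $n, \tau \in \mathbb N$ satisfy
\[
    \gamma^2 \min\{n, \tau\} \leq c \, \sfr\big(D, \max\{n, \tau\}, L_0\big),
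    \qquad L_0 = \log\frac{\tau + n}{n\delta}.
\]
Consider any detector with $\p(\widehat t \leq 2\tau + n) \leq \delta$ for all i.i.d.\ sequences in $\sfx$. Then there are $\tstar \in [\tau, 2\tau]$ and distributions $\sfp, \sfq$ on $\sfx$ such that $\log(\dd\sfq/\dd\sfp) \in \cf$, $\JS(\sfp, \sfq) \geq c\gamma^2$ and $\p(\widehat t > \tstar + n) \geq 1/2$.
\end{Th}

The proof, in Appendix \ref{app:lower}, adapts the perturbations of \citet{paninski08}, the heavy atoms of \citet{batu13} and \citet{diakonikolas16}, and the choice of a window from \citet{lai98}.

\begin{Rem}
\label{rem:match}
Suppose that $\sfx$ contains an $h$-separated set of cardinality at least $c_\sfx h^{-s}$ for each $h \in (0, 1]$. This is true for the cube and for compact smooth manifolds of dimension $s$. A sum of smooth bumps of radius $h/2$ and heights in $[-\gamma, \gamma]$, centered at these points, lies in $\ch^\beta(C\gamma h^{-\beta})$. Thus $\ch^\beta(\Lambda)$ interpolates at least $c\gamma^{-s/\beta}$ points at every small scale $\gamma$. Taking $\gamma \asymp \sqrt\Delta$ shows that, for small $\Delta$, condition \eqref{eq:upper} is necessary up to a constant, with $L_0 = L - \log n$ in place of $L$.

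If $\delta \leq 1/n$ or $\tstar \geq n^2$, then $L_0 \geq L/2$ and the two theorems match up to constants. In the remaining cases, the difference between $L$ and $L_0$ is the only gap.
\end{Rem}

Let us solve \eqref{eq:main} for $n$ when the bounds match, treating $L$ as given. Put $n_\infty = (L + \sqrt{DL})/\Delta$. A history of order $n_\infty$ is necessary for detection. If $D\Delta^2 \leq L$, which always holds for $s \leq 4\beta$, such a history already yields the optimal delay $n_\infty$. If $D\Delta^2 > L$, put $\tau_\circ = (D^2 L/\Delta^2)^{1/3}$. The minimax delay then passes through three regimes:
\[
    n \asymp
    \begin{cases}
        D^2 L/(\Delta\tstar)^2, & n_\infty \lesssim \tstar \leq \tau_\circ, \\[2pt]
        (D/\Delta)\sqrt{L/\tstar}, & \tau_\circ \leq \tstar \leq D, \\[2pt]
        \sqrt{DL}/\Delta, & \tstar \geq D.
    \end{cases}
\]

\citet{puchkin22} summarize performance by one number $\tau_{\min}$, such that a change after time $\tau_{\min}$ is detected within $\tau_{\min}$ steps. Setting $n = \tstar$ in \eqref{eq:main} gives its optimal order:
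\[
    \tau_{\min} \asymp L \, \Delta^{-1} + L^{1/2} \Delta^{-1 - s/(4\beta)} + L^{1/3} \Delta^{-2/3 - s/(3\beta)}.
\]
For example, take a Lipschitz log ratio in dimension eight and ignore logarithms. The regret-based bound is $\Delta^{-5}$, while the optimal $\tau_{\min}$ is $\Delta^{-10/3}$. The delay falls to the testing rate $\Delta^{-3}$ only after a history of length $\Delta^{-4}$.

\subsection{Arbitrary classes of log ratios}

We now ask how much history is needed without any smoothness. Let $\sfx$ be a measurable space, and let $\cf$ be any class of measurable functions with $|f| \leq \Lambda$. For a distribution $\nu$, let $\nu_f$ be the distribution proportional to $e^f\nu$.

Fix $\alpha \in (0, 1/2]$ and $\Delta_0 > 0$. Call $n$ an \emph{oracle delay} if, for every finitely supported $\nu$, there is a test $\varphi_\nu$ based on $n$ i.i.d.\ observations, depending measurably on $\nu$, with the following errors. It rejects with probability at most $\alpha$ under $\nu$. It accepts with probability at most $\alpha$ under each $\nu_f$ with $f \in \cf$ and $\JS(\nu, \nu_f) \geq \Delta_0$. A detector that knows $\nu$ and has delay $n$ with these error probabilities provides such a test, since its pre-change input can be simulated.

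\begin{Th}
\label{th:general}
Let $n$ be an oracle delay and put $L = \log(1/\alpha)$. There is a detector that does not know $\sfp$, calls at most one test $\varphi_\nu$ per step, and has the following properties, with $C$ depending only on $\Lambda$.
\begin{itemize}
    \item For every i.i.d.\ sequence and every $T$, we have $\p(\widehat t \leq T) \leq \alpha T$.
    \item Let $\sfp$ be arbitrary and $\sfq = \sfp_f$ with $f \in \cf$. If $\Delta = \JS(\sfp, \sfq) \geq C\Delta_0$ and
    \[
        \tstar \geq C\left(\frac{L}{\Delta} + \frac{n^2\Delta}{L}\right),
    \]
    then $\p(\widehat t > \tstar + n) \leq 2\alpha^{1/4}$.
\end{itemize}
\end{Th}

The detector, described in Appendix \ref{app:general}, presents the pooled empirical measure to the oracle as the true pre-change distribution. It also inserts artificial repetitions into the recent observations, so that under the null they are exactly an i.i.d.\ sample from that measure. Simulating sampling with replacement in this way is a known device (see, e.g., \citealp{raskhodnikova09}). The point here is that it distorts the alternative by only $\mathcal O(n^2\Delta/\tstar)$ in R\'enyi divergence.

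For constant $\Delta$, the order $n^2/L$ cannot be improved. Take all functions bounded by one on $D \gg L$ points. Identity testing gives an oracle delay $n \asymp \sqrt{DL}$ \citep{diakonikolas18}. By Theorem \ref{th:lower}, a delay of this order at false alarm probability $e^{-L}$ requires $\tstar \gtrsim D \asymp n^2/L$. For other classes, the loss below the threshold is much more abrupt.

\begin{Prop}
\label{prop:sharp}
Let $G, \ell \in \mathbb N$ and $\sfx = \{1, \dots, G\} \times \R^2$. Let $\cf$ consist of the functions $f(g, x_1, x_2)$ equal to $1$ if $x_2 \geq P_g(x_1)$ and to $-1$ otherwise, where $P_1, \dots, P_G$ are polynomials of degree less than $\ell$.
\begin{itemize}
    \item For all $\alpha$ and $\Delta_0$, there is an oracle delay not exceeding $C(\ell, \alpha, \Delta_0)\sqrt G$.
    \item Let $\tstar + n \leq G^{\ell/(\ell + 1)}/5$, and let a detector satisfy $\p(\widehat t \leq \tstar + n) \leq 0.1$ for all i.i.d.\ sequences. Then $\p(\widehat t > \tstar + n) \geq 0.8$ for some change from $\sfp$ to $\sfp_f$, where $f \in \cf$ and $\JS(\sfp, \sfp_f)$ is an absolute positive constant.
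\end{itemize}
\end{Prop}

In this class, a history of order $G$ gives a delay of order $\sqrt G$. A history below $G^{\ell/(\ell + 1)}/10$ forces a delay of at least that order, which is almost $G$ for large $\ell$. The proof, in Appendix \ref{app:sharp}, hides the change in a nearly degenerate design, in the spirit of \citet{kong18}. A smaller gap between known and unknown null distributions, $\sqrt G$ against $G^{4/5}$, was found for unions of $G$ intervals by \citet{diakonikolas15}.

\appendix

\section{Proofs of the lemmas of Section \ref{sec:alg}}

\subsection{Proof of Lemma \ref{lem:labels}}

Conditioned on $\sum_i y_i = n_0$, the random-label model produces a uniformly permuted copy of the two labelled blocks. The value $n_0 = m\rho$ is a mode of the binomial distribution, so this event has probability at least $1/(m + 1)$. This proves the first claim.

The formula for $\mu$ is Bayes' rule. With $r = \dd P_1/\dd P_0$, it gives $\rho + \mu = \rho r/(1 - \rho + \rho r) \leq \rho\max\{r, 1\}$. \qed

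\subsection{Proof of Lemma \ref{lem:conc}}

Let $A = M - \diag(M)$ and $\xi = y - \E y$. From $0 \preceq M \preceq I$ we get $\|A\| \leq 1$ and $\|A\|_F^2 \leq \tr M$. Moreover, every row of $A$ has Euclidean norm at most one.

The decoupling inequality \citep[Theorem 6.1.1]{vershynin18} states that $\E F(\xi^\top A\xi) \leq \E F(4\xi^\top A\xi')$. It holds for any convex $F$, any matrix $A$ with zero diagonal, and any $\xi$ with independent centered coordinates, $\xi'$ being an independent copy. We apply it to $F(x) = e^{\theta x}$ with $|\theta| \leq 1/8$.

By Jensen's inequality, we may then replace $\xi$ by the difference of two independent copies of $y$, and likewise $\xi'$. The coordinates of such a difference are distributed as $\varepsilon_i b_i$, with independent Rademacher $\varepsilon_i$ and Bernoulli $b_i$. Here $\E b_i \leq \varpi = \min\{1/2, 2\kappa\rho\}$.

Condition on $b$ and $b'$, and put $B = \diag(b) A \diag(b')$. The moment generating function of a Rademacher variable is dominated by the standard Gaussian one. Applying this to $\varepsilon$ and then to $\varepsilon'$ gives
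\[
    \E_{\varepsilon, \varepsilon'} \, e^{4\theta\varepsilon^\top B\varepsilon'}
    \leq \det(I - 16\theta^2 BB^\top)^{-1/2}
    \leq \exp\Big\{16\theta^2 \sum_{i, i'} A_{ii'}^2 b_i b'_{i'}\Big\}.
\]
For $w \in [0, 1]$ we have $\E e^{wb_i} \leq e^{2\varpi w}$. We use this first for $b$ and then for $b'$. The bound on the rows of $A$ keeps all coefficients $w$ at most $1/4$. We obtain
\[
    \E e^{\theta\xi^\top A\xi} \leq \exp\{64\varpi^2\theta^2\|A\|_F^2\} \leq e^{\sigma^2\theta^2},
    \qquad \sigma = 16\kappa\rho\sqrt{\tr M}.
\]
Now use Markov's inequality with $|\theta| = \min\{1/8, \sqrt\lambda/\sigma\}$. For each choice of sign, with probability at least $1 - e^{-\lambda}$,
\begin{equation}
    \label{eq:hw}
    \pm\xi^\top A\xi \leq 32\kappa\rho\sqrt{\lambda\tr M} + 8\lambda.
\end{equation}
If all $\mu_i$ vanish, we may take $\kappa = 1$, and the first claim follows.

In general, $\ct = V + 2\mu^\top A\xi + \xi^\top A\xi$, where $\mu = (\mu_1, \dots, \mu_m)^\top$. Since $|\mu_i| \leq \kappa\rho$, the sum $S = \sum_i M_{ii}\mu_i^2$ is at most $\kappa^2\rho^2\tr M$. For $V \geq 0$,
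\[
    \|A\mu\| \leq \|M\mu\| + \|\diag(M)\mu\| \leq \sqrt{V + S} + \sqrt S \leq \sqrt V + 2\sqrt S.
\]
By Hoeffding's inequality, $2\mu^\top A\xi \geq -\sqrt{2\lambda}\|A\mu\|$ with probability at least $1 - e^{-\lambda}$. Combine this with \eqref{eq:hw} and $\sqrt{2\lambda V} \leq V/2 + \lambda$. With probability at least $1 - 2e^{-\lambda}$,
\[
    \ct \geq V/2 - 35\kappa\rho\sqrt{\lambda\tr M} - 9\lambda.
\]
The right-hand side exceeds $\z(M, \lambda)$ when $V \geq 5\kappa\z(M, \lambda)$. \qed

\subsection{Proof of Lemma \ref{lem:approx}}

Let $T_Q$ be the Taylor polynomial of $g$ at $x_Q$ of degree $\lceil\beta\rceil - 1 \leq \ell$. On a cube $Q$ of level $j$, we have $|g - T_Q| \leq C2^{-j\beta}$. Put $g_0 = T_{[0,1]^k}$. For $j \geq 1$, put $g_j = T_Q - T_{Q'}$ on $Q$, where $Q'$ is the parent of $Q$. The sum $\sum_{j \leq J} g_j$ telescopes, which gives the approximation bound.

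On $Q$, the function $g_j$ is a polynomial in $2^j(x - x_Q)$ bounded by $C2^{-j\beta}$. All norms on polynomials of degree at most $\ell$ on the unit cube are equivalent, so its coefficients obey a bound of the same order. \qed

\section{Proof of Theorem \ref{th:upper}}
\label{app:upper}

\subsection{False alarms}

No statistic is computed before time $3$. At time $t \geq 3$ there are at most $2t^3$ of them, each with $m + 1 \leq t$. For i.i.d.\ data, Lemmas \ref{lem:labels} and \ref{lem:conc} show that each one exceeds its threshold with probability at most $te^{-\lambda_t} = \delta t^{-5}$. Hence
\[
    \p(\widehat t < \infty) \leq 2\delta\sum_{t \geq 3} t^{-2} < \delta.
\]
It also follows that $\p(\widehat t \leq \tstar) \leq \delta$ when there is a change. It remains to prove that $\p(\widehat t > \tstar + n) \leq \delta$.

\subsection{Choice of the blocks and of the resolution}

Constants below depend only on the parameters listed in the theorem. Let $n_0$ and $N$ be the largest powers of two not exceeding $\min\{n, \tstar\}/2$ and $\max\{n, \tstar\}/2$, respectively. By \eqref{eq:upper},
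\begin{equation}
    \label{eq:n0}
    n_0\Delta \geq (C_0/8) \, \sfr(D, N, L).
\end{equation}
Note that $L \geq 1$ and $\Delta \leq \log 2 < 1$.

Consider a power of two $N_0 \in [n_0, N]$. Put $(a, b) = (N_0, n_0)$ if $n \leq \tstar$, and $(a, b) = (n_0, N_0)$ otherwise. Then $n_0 \leq a \leq \tstar/2$ and $n_0 \leq b \leq n/2$. Let $t - b$ be the smallest multiple of $n_0$ that is at least $\tstar$. Then $t \leq \tstar + n$, and the pair $(a, b)$ is examined at time $t$. Its old block lies entirely before the change and its recent block entirely after it. Write $\lambda = \lambda_t \leq 6L$ and $m = n_0 + N_0$.

Let $J$ be the smallest integer with $2^{-J\beta} \leq c_0\sqrt\Delta$, where $c_0 \in (0, 1)$ is a small constant specified below. Then
\begin{equation}
    \label{eq:J}
    2^{-2J\beta} \asymp \Delta, \qquad 2^{Js} \asymp D.
\end{equation}
We choose $c_0$ first, then constants $C_1$ and $C_2$, and $C_0$ last. Since $t \geq n_0 \geq C_0/(8\Delta)$ and $J \leq C(1 + \log(1/\Delta))$, we have $J \leq \log^2 t$ for large $C_0$. Thus all levels up to $J$ are examined.

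Put $\kappa = e^\Lambda$. The inequalities $\sfq \leq \kappa\sfp$ and $\sfp \leq \kappa\sfq$ are inherited by the distributions of the symbols. Let $V$ be as in Lemma \ref{lem:conc}, with $\mu_i = \mu(U_i)$. It suffices to find $N_0$ and an examined smoother such that, in the random-label model,
\begin{equation}
    \label{eq:goal}
    \p\big(V < 5\kappa\z(M, \lambda)\big) \leq 3\sqrt m \, e^{-\lambda}.
\end{equation}
Indeed, Lemmas \ref{lem:labels} and \ref{lem:conc} then give
\[
    \p(\widehat t > t) \leq (m + 1)(2 + 3\sqrt m)e^{-\lambda} \leq 5t^{3/2}\delta/t^6 \leq \delta.
\]

We will use an elementary inequality. If $W_i \in [0, 1]$ are independent, then $\E e^{-W_i} \leq e^{-\E W_i/2}$, and therefore
\begin{equation}
    \label{eq:tail}
    \p\Big(\sum_i W_i < \frac12\sum_i \E W_i - \lambda\Big) \leq e^{-\lambda}.
\end{equation}

\subsection{The dense case}

Take $N_0 = n_0$ and the ridge smoother of depth $J$. Then $\rho = 1/2$, and the function $\mu$ of Lemma \ref{lem:labels} equals $\tanh(f/2)/2$. By the chain rule, it belongs to $\ch^\beta(C)$. By \eqref{eq:equiv}, $\E\mu(U_1)^2 \geq c_1\Delta$ for some $c_1 = c_1(\Lambda) > 0$.

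We have $M_{ii} \leq \|\psi_J(U_i)\|^2/2 \leq 1/2$. Writing $\mu$ also for the vector of values $\mu(U_i)$, we get
\begin{equation}
    \label{eq:ridge}
    V \geq \frac12\|\mu\|^2 - \mu^\top(I - M)\mu
    = \frac12\|\mu\|^2 - \min_\theta\big\{\|\mu - \Psi\theta\|^2 + 2\|\theta\|^2\big\}.
\end{equation}
Apply Lemma \ref{lem:approx} to the function $\mu$. For a cube $Q$ of level $j$ that meets $\sfx$, put $\theta_{Q, \iota} = \sqrt{2v}(J - j + 1)c_{Q, \iota}$, and set the other coordinates to zero. Then
\[
    \|\mu - \Psi\theta\|^2 \leq Cm2^{-2J\beta} \leq c_1 m\Delta/8,
\]
provided that $c_0$ is small enough. Put $z = \max\{s - 2\beta, s/2\} > 0$. By \eqref{eq:dim} and \eqref{eq:J},
\[
    \|\theta\|^2 \leq C\sum_{j \leq J}(J - j + 1)^2 \, 2^{j(s - 2\beta)} \leq C2^{Jz} \leq C\big(D\Delta + \sqrt D\big).
\]
Insert these bounds into \eqref{eq:ridge}, and apply \eqref{eq:tail} to $\|\mu\|^2$. With probability at least $1 - e^{-\lambda}$,
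\[
    V \geq c_1 m\Delta/8 - \lambda - C\big(D\Delta + \sqrt D\big).
\]

By \eqref{eq:dim}, the matrix $\Psi$ has at most $CD$ nonzero columns. Hence $\tr M \leq CD$ and $\z(M, \lambda) \leq C(\sqrt{DL} + L)$. Consequently, there is a constant $C_1$ such that \eqref{eq:goal} holds whenever
\[
    n_0\Delta \geq C_1\big(D\Delta + \sqrt{DL} + L\big).
\]
Take $C_0 \geq 16C_1$.  In view of \eqref{eq:n0}, the theorem is then proved when $n_0 \geq 2C_1 D$.

\subsection{The sparse case}

Assume now that $n_0 < 2C_1 D$. Then \eqref{eq:n0} and $C_0 \geq 16C_1$ give $\sqrt{DL} < D\Delta$, that is, $L < D\Delta^2 = \Delta^{2 - s/(2\beta)}$. Since $L \geq 1$ and $\Delta < 1$, we conclude that
\begin{equation}
    \label{eq:sparse}
    s > 4\beta \qquad \text{and} \qquad L \leq \Delta\sqrt{DL}.
\end{equation}

\smallskip
\noindent\emph{Step 1: a level at which the change is visible.}
The symbols of level $j$ take at most $d_j = 2vC_\sfx 2^{js}$ values. Let $\sfp_j$ and $\sfq_j$ be their distributions before and after the change, and put $\eta_j = \sum_u|\sfq_j(u) - \sfp_j(u)|$. By construction, $\sfp_j(Q, \iota, 1) = v^{-1}\int\phi_{Q, \iota} \, \dd\sfp$, and likewise for $\sfq_j$. Moreover, $\|\sfq - \sfp\|_1 \leq \sqrt{\chi^2(\sfq, \sfp)} \leq C\sqrt\Delta$. Expanding $f$ by Lemma \ref{lem:approx} and using \eqref{eq:equiv}, we find
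\[
    c\Delta \leq \int f \, \dd(\sfq - \sfp) \leq C\sum_{j \leq J}2^{-j\beta}\eta_j + C2^{-J\beta}\sqrt\Delta.
\]
Our second and last requirement on $c_0$ is that the final term be at most $c\Delta/2$. Then
\begin{equation}
    \label{eq:levels}
    \sum_{j \leq J}2^{-j\beta}\eta_j \geq c\Delta.
\end{equation}

Because $s > 4\beta$, the sequences $2^{-j\beta}d_j^{1/4}$ and $2^{-j\beta}d_j^{1/2}$ increase geometrically. Together with \eqref{eq:J} and \eqref{eq:sparse}, this yields
\begin{equation}
    \label{eq:geom}
    \Big(\sum_{j \leq J}2^{-j\beta}\sqrt{\sfr(d_j, N, L)}\Big)^2
    \leq C\Big(L + \Delta\sqrt{DL} + \Delta D\sqrt{L/N}\Big)
    \leq C\Delta \, \sfr(D, N, L).
\end{equation}
Let $C_2 \geq 4$ be a constant. If $n_0\eta_j^2 < C_2\sfr(d_j, N, L)$ for all $j \leq J$, then \eqref{eq:levels} and \eqref{eq:geom} give $n_0\Delta \leq CC_2\sfr(D, N, L)$. For large $C_0$, this contradicts \eqref{eq:n0}. We may therefore fix a level $j \leq J$ for which $\eta = \eta_j$ and $d = d_j$ satisfy
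\begin{equation}
    \label{eq:good}
    n_0\eta^2 \geq C_2 \, \sfr(d, N, L).
\end{equation}
Since $\eta \leq 2$, this implies $n_0 \geq \sqrt{dL}$.

\smallskip
\noindent\emph{Step 2: a lower bound on $V$.}
Use the histogram smoother of level $j$. Let $N_0$ be the minimum of $N$ and the smallest power of two that is at least $\max\{n_0, d\}$. Then
\begin{equation}
    \label{eq:m}
    \min\{N, d\} \leq m \leq 3n_0 + 2d.
\end{equation}
In the random-label model, let $w_u = \p(U_1 = u)$, and consider only the symbols with $w_u > 0$. We have
\[
    V = \kappa^2\rho^2\sum_u a_u(K_u - 1)_+,
    \qquad a_u = \frac{\mu(u)^2}{\kappa^2\rho^2} \in [0, 1].
\]
By Lemma \ref{lem:labels} and $\rho \leq 1/2$, we also have $a_u w_u^2 \geq c\big(\sfq_j(u) - \sfp_j(u)\big)^2$.

If $K$ is a Poisson variable with mean $x$, then
\begin{equation}
    \label{eq:poisson}
    \E e^{-a(K - 1)_+} \leq \exp\{-c \, ax^2/(1 + x)\}
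    \qquad \text{for all } a \in [0, 1].
\end{equation}
By Jensen's inequality, it suffices to check this for $a = 1$. If $x \leq 4$, the left-hand side is at most $1 - \p(K = 2)/2 \leq 1 - e^{-4}x^2/4$. If $x > 4$, it is at most $e \, \E e^{-K} \leq e^{1 - x/2} \leq e^{-x/4}$.

The counts $K_u$ are distributed as independent Poisson variables with means $mw_u$, conditioned on their sum being $m$. That event has probability at least $1/(3\sqrt m)$. By \eqref{eq:poisson} and Markov's inequality, with probability at least $1 - 3\sqrt m \, e^{-\lambda}$,
\[
    \sum_u a_u(K_u - 1)_+
    \geq cm^2\sum_u\frac{\big(\sfq_j(u) - \sfp_j(u)\big)^2}{1 + mw_u} - \lambda
    \geq \frac{cm^2\eta^2}{d + m} - \lambda.
\]
The last step is the Cauchy--Schwarz inequality. On this event,
\[
    V \geq \frac{cn_0^2\eta^2}{d + m} - CL.
\]

\smallskip
\noindent\emph{Step 3: comparison with the threshold.}
The trace of $M$ is the number of distinct symbols in the pool, so it is at most $\min\{m, d\}$. Hence \eqref{eq:goal} holds if
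\[
    n_0\eta^2 \geq C\left(\frac{d + m}{m}\sqrt{L\min\{m, d\}} + \frac{(d + m)L}{n_0}\right).
\]
By \eqref{eq:m}, the first term in the parentheses is at most $\sqrt{dL} + d\sqrt{L/m} \leq 2\sqrt{dL} + d\sqrt{L/N}$. The second is at most $3L + 3dL/n_0 \leq 3L + 3\sqrt{dL}$. Their sum is at most $5\sfr(d, N, L)$, so the required inequality follows from \eqref{eq:good} for large $C_2$. \qed

\section{Proof of Theorem \ref{th:lower}}
\label{app:lower}

All constants in this proof are absolute. Put
\[
    d = \lfloor D/2\rfloor, \qquad \epsilon = \gamma/2, \qquad n_1 = 20\min\{n, \tau\}, \qquad N_1 = 20\max\{n, \tau\}.
\]

\smallskip
\noindent\emph{Step 1: two priors.}
Arrange $2d$ of the interpolated points into $d$ pairs. We use a parameter $\pi$ that equals either $0$ or, provided that $N_1 \leq d/40$, the ratio $N_1/d$. Independently for each pair $i$, do the following. With probability $\pi$, call it \emph{heavy} and set $\omega_i = 1/N_1$ and $\sigma_i = 0$. Otherwise, call it \emph{light}, set $\omega_i = 1/d$, and let $\sigma_i$ be a uniform sign.

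Let the measure $W$ give mass $\omega_i$ to both points of pair $i$, and let $W'$ give them the masses $\omega_i(1 + \epsilon\sigma_i)$ and $\omega_i(1 - \epsilon\sigma_i)$. The two measures have the same total mass, which is at least $2$. Let $w$ and $w'$ be their normalizations. Put $(\sfp, \sfq) = (w, w')$ if $n \leq \tau$, and $(\sfp, \sfq) = (w', w)$ otherwise. Since $|\log(1 \pm \epsilon)| \leq \gamma$, the log ratio agrees on the support with a function from $\cf$.

For the second prior, Markov's inequality shows that, with probability at least $0.95$, there are at most $20N_1 \leq d/2$ heavy pairs. The light pairs then have $w$-mass at least $1/41$. For the first prior, all pairs are light. In both cases, \eqref{eq:equiv} gives $\JS(\sfp, \sfq) \geq c_2\gamma^2$ with probability at least $0.95$, for an absolute $c_2 > 0$.

\smallskip
\noindent\emph{Step 2: from a detector to a test.}
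Suppose that $\p(\widehat t > \tstar + n) < 1/2$ for all $\tstar \in [\tau, 2\tau]$ and all of the above pairs with $\JS(\sfp, \sfq) \geq c_2\gamma^2$. Fix one of the priors.

The windows $(\tau + in, \tau + (i + 1)n]$, $0 \leq i \leq \lfloor\tau/n\rfloor$, are disjoint and end by time $2\tau + n$. There are at least $(\tau + n)/(2n)$ of them. Therefore some $\tstar \in [\tau, 2\tau]$ has the following property. For i.i.d.\ data from $w$, the event $\{\tstar < \widehat t \leq \tstar + n\}$ has probability at most $2e^{-L_0}$, on average over the prior.

Consider two Poisson processes, independent given $(W, W')$. The first has intensity $N_1 W$. The second has intensity $n_1 W$ under the null and $n_1 W'$ under the alternative. Let $\Q_0$ and $\Q_1$ be the two resulting laws, averaged over the prior. Use the first process as the source of pre-change data if $n \leq \tau$, and as the source of post-change data otherwise. The second process is the other source.

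The expected sizes of the pre-change and post-change sources are at least $40\tau$ and $40n$. By Chebyshev's inequality, they contain at least $\tstar$ and $n$ points with probability at least $0.94$. On this event, order each source at random and feed the detector with the first $\tstar$ and $n$ points. Reject if the event occurs and $\tstar < \widehat t \leq \tstar + n$.

This test rejects with probability at most $2e^{-L_0}$ under $\Q_0$. Under $\Q_1$, it rejects with probability at least $0.95 \cdot 0.94 \cdot (1/2 - \delta) > 0.4$. The Cauchy--Schwarz inequality gives $0.16 \leq 2e^{-L_0}\big(1 + \chi^2(\Q_1, \Q_0)\big)$. Since $L_0 \geq \log 100$,
\begin{equation}
    \label{eq:chi}
    \log\big(1 + \chi^2(\Q_1, \Q_0)\big) \geq L_0/3.
\end{equation}

\smallskip
\noindent\emph{Step 3: the divergences.}
Both $\Q_0$ and $\Q_1$ are products over the pairs. Each pair yields four counts. Let $Y$ and $Y'$ be the two that come from the second process. Let $\mathsf L$ and $\mathsf H$ be the null laws of the four counts for a light and a heavy pair. Under the alternative, $\mathsf H$ is unchanged and $\mathsf L$ is multiplied by the density
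\[
    g = \tfrac12\big[(1 + \epsilon)^Y(1 - \epsilon)^{Y'} + (1 - \epsilon)^Y(1 + \epsilon)^{Y'}\big].
\]
The Poisson generating function gives $\E_{\mathsf L}g^2 = \cosh(2n_1\epsilon^2/d)$.

For $\pi = 0$, the left-hand side of \eqref{eq:chi} equals
\[
    d\log\cosh(2n_1\epsilon^2/d) \leq \min\{2n_1\epsilon^2, \ 2n_1^2\epsilon^4/d\}.
\]
Hence
\begin{equation}
    \label{eq:first}
    n_1\epsilon^2 \geq c\big(L_0 + \sqrt{dL_0}\big).
\end{equation}

For $\pi = N_1/d$, each mean under $\mathsf L$ is $\pi$ times the corresponding mean under $\mathsf H$, and the latter means sum to at most $4$. Thus $\mathsf L/\mathsf H \leq e^4\pi^{Y + Y'}$. Observe also that $g = 1$ unless $Y + Y' \geq 2$. The $\chi^2$-divergence for one pair is therefore
\[
    \sum\frac{(1 - \pi)^2\mathsf L^2(g - 1)^2}{(1 - \pi)\mathsf L + \pi\mathsf H}
    \leq e^4\pi \, \E_{\mathsf L}(g - 1)^2
    \leq \frac{4e^4\pi n_1^2\epsilon^4}{d^2},
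\]
where the sum is over the values of the counts, and we used $\cosh x - 1 \leq x^2$ on $[0, 1]$. Now \eqref{eq:chi} gives $4e^4 N_1 n_1^2\epsilon^4/d^2 \geq L_0/3$, that is,
\begin{equation}
    \label{eq:second}
    n_1\epsilon^2 \geq c \, d\sqrt{L_0/N_1}.
\end{equation}
If $N_1 > d/40$, the second prior is unavailable, but then \eqref{eq:second} follows from \eqref{eq:first}.

Since $d \geq D/3$, inequalities \eqref{eq:first} and \eqref{eq:second} yield $\gamma^2\min\{n, \tau\} \geq c_3\sfr(D, \max\{n, \tau\}, L_0)$ for an absolute $c_3 > 0$. The theorem follows with any $c < \min\{c_2, c_3\}$. \qed

\section{Proof of Theorem \ref{th:general}}
\label{app:general}

Constants in this proof depend only on $\Lambda$.

\smallskip
\noindent\emph{Step 1: the detector.}
At each time $t > n$, put $m = t - n$ and draw independent uniform indices $I_1, \dots, I_n$ from $\{1, \dots, m\}$. Let $K_i$ be the number of times that $i$ is drawn, and let $S = \{i : K_i \geq 1\}$. Form an array $Z_1, \dots, Z_m$ as follows. Fill the positions in $S$ with the last $|S|$ observations, and the other positions with the first $m - |S|$ observations. Let $\nu$ be the empirical measure of the array. Stop if $\varphi_\nu$ rejects on the input $Z_{I_1}, \dots, Z_{I_n}$.

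For i.i.d.\ data, the array is independent of the indices. Given the array, the input is thus an i.i.d.\ sample from $\nu$, and the test rejects with probability at most $\alpha$. A union bound proves the first claim.

\smallskip
\noindent\emph{Step 2: comparison with an ideal experiment.}
Consider the time $t = \tstar + n$, so that $m = \tstar$. Since $L/\Delta + n^2\Delta/L \geq 2n$, we may assume that $m \geq 4n$. Put $\rho = n/m$ and $r = \dd\sfq/\dd\sfp \in [e^{-2\Lambda}, e^{2\Lambda}]$.

Take as a reference measure the law under which the array is i.i.d.\ from $\sfp$ and independent of the uniform indices. The true law $\p$ of the array and the indices has density $\prod_{i \in S}r(Z_i)$ with respect to it. Define a law $\Q$ by the density
\[
    \bar r^{\,-n}\prod_{i = 1}^m r(Z_i)^{K_i},
    \qquad \bar r = \frac1m\sum_{i = 1}^m r(Z_i).
\]
Under $\Q$, given the array, the input is an i.i.d.\ sample from $\nu_f$. Let $F$ be the event that $\JS(\nu, \nu_f) \geq \Delta_0$ and the test accepts. Then $\Q(F) \leq \alpha$.

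Using $\bar r^{\,n} \leq \exp\{\rho\sum_i(r(Z_i) - 1)\}$ and conditioning on the indices, we get
\[
    \E_\p\frac{\dd\p}{\dd\Q} \leq \E\prod_{i = 1}^m\int g_{K_i}(r) \, \dd\sfp,
    \qquad
    g_0(x) = e^{\rho(x - 1)}, \quad g_j(x) = x^{2 - j}e^{\rho(x - 1)} \ \ (j \geq 1).
\]
All these functions equal one at $x = 1$. On $[e^{-2\Lambda}, e^{2\Lambda}]$ we have $|g_j''| \leq w_j$, where $w_0 = C\rho^2$, $w_1 = C\rho$, and $w_j = C^j$ for $j \geq 2$, with one constant $C \geq 1$. Since $\int(r - 1)\dd\sfp = 0$, Taylor's formula gives
\[
    \int g_j(r) \, \dd\sfp \leq 1 + w_j\chi^2(\sfq, \sfp).
\]

Multinomial counts are negatively associated \citep{joagdev83}, so $\E\prod_i h(K_i) \leq \prod_i\E h(K_i)$ for every nonnegative nondecreasing function $h$. The sequence $w_j$ is nondecreasing. Moreover, $\p(K_1 = j) \leq \rho^j/j!$, which gives $\E w_{K_1} \leq C\rho^2$. By \eqref{eq:equiv} and the assumption on $\tstar$,
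\[
    \E_\p\frac{\dd\p}{\dd\Q} \leq (1 + C\rho^2\Delta)^m \leq \exp\{Cn^2\Delta/m\} \leq e^{L/2}.
\]
The Cauchy--Schwarz inequality now yields $\p(F) \leq (\alpha e^{L/2})^{1/2} = \alpha^{1/4}$.

\smallskip
\noindent\emph{Step 3: separation of the empirical pair.}
The density of $\nu_f$ with respect to $\nu$ is $r/\bar r$, so \eqref{eq:equiv} gives $\JS(\nu, \nu_f) \geq c\Var_\nu(r)$. Given the indices, choose at least $m/4$ disjoint pairs $(i, i')$ of positions outside $S$. Then
\[
    m\Var_\nu(r) \geq \frac12\sum_{(i, i')}\big(r(Z_i) - r(Z_{i'})\big)^2.
\]
Under $\p$, the summands are conditionally independent, bounded by $e^{4\Lambda}$, and have mean $2\chi^2(\sfq, \sfp) \geq c\Delta$. Apply \eqref{eq:tail} with $\lambda = L$ after rescaling, and use $m \geq CL/\Delta$. With probability at least $1 - \alpha$, we obtain $\JS(\nu, \nu_f) \geq c\Delta \geq \Delta_0$.

Thus the test at time $\tstar + n$ accepts with probability at most $\alpha^{1/4} + \alpha \leq 2\alpha^{1/4}$. \qed

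\section{Proof of Proposition \ref{prop:sharp}}
\label{app:sharp}

\noindent\emph{The oracle delay.}
The sets $\{x_2 \geq P(x_1)\}$ are nonnegativity sets of functions from a vector space of dimension $\ell + 1$. Their VC dimension is therefore at most $\ell + 1$. By \citet{dudley78}, for every probability measure and every $\eta > 0$, there are $C(\ell, \eta)$ of these sets that approximate all the others within measure $\eta$.

Fix $\nu$, and apply this fact to each conditional distribution $\nu(\cdot \mid g)$ with $\eta = \Delta_0/16$. The approximating sets generate a partition of $\sfx$ into $d \leq C(\ell, \Delta_0)G$ atoms.

Suppose that $\JS(\nu, \nu_f) \geq \Delta_0$. The total variation distance is at least the Jensen--Shannon divergence, and it is attained on $E = \{f = 1\}$. Some union of atoms $E'$ satisfies $\nu(E \triangle E') \leq \eta$. Since $|\dd\nu_f/\dd\nu - 1| \leq e^2$,
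\[
    \nu_f(E') - \nu(E') \geq \Delta_0 - e^2\eta \geq \Delta_0/2.
\]
A known distribution on $d$ symbols can be tested against all alternatives at total variation distance at least $\varepsilon$, with both errors at most $\alpha$, from $C\big(\sqrt{d\log(1/\alpha)} + \log(1/\alpha)\big)/\varepsilon^2$ observations \citep{diakonikolas18}. Applying this test to the atoms proves the first claim.

\smallskip
\noindent\emph{The lower bound.}
Let the polynomials $P_g$ have independent standard Gaussian coefficients, and let $f$ be the corresponding function. Fix $\epsilon > 0$. Under $\sfp$, let $g$, $x_1$ and $\sigma$ be independent and uniform on $\{1, \dots, G\}$, $[0, 1]$ and $\{-1, 1\}$, and put $x_2 = P_g(x_1) + \epsilon\sigma$. The distribution $\sfp_f$ differs only in that $\sigma = 1$ has probability $e/(e + e^{-1})$. Hence $\JS(\sfp, \sfp_f)$ is an absolute positive constant.

Let $t = \tstar + n$. The probability that some value of $g$ occurs more than $\ell$ times among the first $t$ observations is at most $t^{\ell + 1}/G^\ell \leq 1/25$. Outside this event, condition on all values of $g$, $x_1$ and $\sigma$, and average over the polynomials.

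The abscissas are almost surely distinct, so the relevant Vandermonde matrices have full row rank. The vector of ordinates is thus a nondegenerate centered Gaussian vector, whose law does not depend on $\epsilon$ or on the signs, shifted by $\epsilon(\sigma_1, \dots, \sigma_t)$. As $\epsilon \to 0$, the effect of this shift vanishes in total variation.

The values of $g$ and $x_1$ have the same law with and without the change. By dominated convergence, for small $\epsilon$ the two averaged laws of $X_1, \dots, X_t$ are within total variation distance $0.1$. With the change, the detector therefore stops by time $t$ with probability at most $0.2$ on average over the polynomials. The same bound holds for at least one choice of them. \qed

\end{document}
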